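# Convex Fidelity Bounds as Regularizers in Nonparametric Identification of Stable Nonlinear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex upper bounds on simulation error were introduced to make stable nonlinear identification tractable. They have also been observed to resist overfitting, and we prove that they do. We consider implicit models of fixed order and fixed margin in the stability constraint, affine in a bounded input and arbitrary in the state. If the data are stationary and ergodic, the input is exciting, and the surrogate states are noisy in every direction, then a bound on the Lagrangian relaxation confines the model to a compact family of contractions. Validation error therefore exceeds training error by a vanishing amount, uniformly over all basis functions in the state. A bound on simulation error itself gives no such guarantee. When the input enters additively, one semidefinite program with $O(T^k)$ constraints, for $T$ samples, minimizes the robust identification error over all continuous nonlinearities to within a factor $k/(k-1)$. For polynomial models of degree $d$, the linearized bounds used in practice control the true simulation error up to the sharp factor $\lceil d/2\rceil^2$.

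## I. Introduction

Anyone fitting a black-box dynamical model must decide how much freedom to give it. A small model misses the nonlinearity, and a large one can reproduce the training record while failing on the next. The usual remedies are regressor selection, norm penalties and cross-validation.

Tobenkin, Manchester and Megretski [1], building on [2], [3], gave a convex set of stable implicit models and two convex upper bounds on simulation error. These are a Lagrangian relaxation and the larger *robust identification error* (RIE). In their experiments, which used a linearized RIE, performance kept improving as the models grew, while equation-error fits deteriorated. They suggested that the method regularizes by favouring more stable models, and left the quantification of this effect open. Umenberger and Manchester [4] gave further empirical evidence that it removes the need for regressor pruning. To our knowledge, no proof has been given.

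Standard generalization theory does not settle the question. It starts from a class that is already compact or of controlled complexity [5], [6]. The consistency theorem of [7] uses a fixed basis and repeated experiments. In contrast, the stability constraint of [1] limits neither the time constant nor the Lipschitz constant of a model, and with a rich basis it allows any output record to be interpolated.

A large basis is also a computational obstacle, since sum-of-squares constraints grow quickly with order and degree. Recurrent equilibrium networks [8] avoid them, at the price of nonconvex training. Kernel methods [9], [10] require a choice of kernel and restrict the model to its function space.

The main contribution of this paper is a proof that, on noisy stationary data, the bounds of [1] prevent overfitting *however complicated the dependence of the model on its state* (Theorems 1 and 2). The order, the margin parameter and a finite set of input features are fixed. No norm bound or contraction rate is prescribed. It is then reasonable to optimize over all state nonlinearities at once, and for additive inputs we give a polynomial-size approximation scheme for doing so (Theorem 3). Finally, we show that for polynomial models the linearized bounds of [1], [4] certify the true simulation error, up to a sharp factor depending only on the degree (Theorem 4).

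Several tools are borrowed. That noise can act as a penalty is a classical observation [11], and localization by convexity is standard in M-estimation [12]. The RIE turns out to be built from Fitzpatrick functions [13]. Minimization of their mean, for fixed points and a fixed quadratic form, is studied in [14], and the existence statement in Lemma 4 is a finite form of the minimality property in [14], [15]. Constructive Kirszbraun extensions appear in [16], and the grid approximation of quadratic forms on a simplex is due to [17]. The polynomial inequality behind Theorem 4 appears, with a different constant, in [18, Lemma 4].

## II. Problem Setup & Preliminaries

We write $|v|_Q^2=v'Qv$, and $\mathcal B_s$ for the closed ball of radius $s$ about the origin. A record consists of inputs $\tilde u_t\in U$, outputs $\tilde y_t\in\mathbb R^{n_y}$ and surrogate states $\tilde x_t\in\mathbb R^n$, for $0\le t\le T$. The set $U\subset\mathbb R^m$ is compact and convex. Models have the form
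$$e(x_{t+1})=f(x_t,u_t),\qquad y_t=g(x_t,u_t).\tag{1}$$
The symbol $\Delta$ denotes the difference between values at two states, with the same input.

**Definition 1.** For $\mu>0$, let $\mathcal M_\mu$ be the set of $\theta=(e,f,g,P)$ with $e,f,g$ continuous, $f,g$ affine in $u$, $P=P'>0$, and
$$|\Delta f|^2_{P^{-1}}+|\Delta g|^2+|\Delta x|^2_{P+\mu I}\le 2\Delta x'\Delta e\tag{2}$$
for all pairs of states and all $u\in U$. The *additive* class $\mathcal A_\mu\subset\mathcal M_\mu$ consists of the models with $f=f_0(x)+Bu$ and $g=g_0(x)+Du$.

Inequality (2) is the stability constraint of [1]. Both classes are convex.

The vector $u$ may hold any fixed list of features of the physical input. In this sense all polynomial models of [1] are additive. There (2) holds for all inputs, so $f(x,u)-f(0,u)$ is a bounded polynomial in $u$, hence independent of $u$, and likewise for $g$.

The simulation error is $J_{se}=\sum_{t<T}|y_t-\tilde y_t|^2$, where (1) is driven by $\tilde u$ from $x_0=\tilde x_0$. Its Lagrangian relaxation is
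$$\hat J_L=\sup_{x}\sum_{t<T}\Big\{|g(x_t,\tilde u_t)-\tilde y_t|^2-2(x_{t+1}-\tilde x_{t+1})'\big(e(x_{t+1})-f(x_t,\tilde u_t)\big)\Big\},\tag{3}$$
with the supremum over all sequences having $x_0=\tilde x_0$ and $x_T=\tilde x_T$. We also put $\hat J_{V,\mu}=\sum_{t<T}\mathcal E_\mu(t)$, where
$$\begin{aligned}\mathcal E_\mu(t)=\sup_x\big\{&|f(x,\tilde u_t)-e(\tilde x_{t+1})|^2_{P^{-1}}+|g(x,\tilde u_t)-\tilde y_t|^2\\&+|x-\tilde x_t|^2_{P+\mu I}-2(x-\tilde x_t)'(e(x)-e(\tilde x_t))\big\}.\end{aligned}\tag{4}$$
The RIE of [1] is $\hat J_V:=\hat J_{V,0}$. These bounds are convex in $\theta$, and as in [1, Theorem 4],
$$J_{se}\le\hat J_L\le\hat J_V\le \hat J_{V,\mu}.\tag{5}$$

For the first inequality, insert the simulated states in (3). For the second, put $\delta_t=x_t-\tilde x_t$ and $c_t=f(x_t,\tilde u_t)-e(\tilde x_{t+1})$. Apply $2\delta_{t+1}'c_t\le|\delta_{t+1}|_P^2+|c_t|_{P^{-1}}^2$, and shift the index using $\delta_0=\delta_T=0$.

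By the Minty–Browder theorem, a continuous $h:\mathbb R^n\to\mathbb R^n$ with $\Delta x'\Delta h\ge c|\Delta x|^2$, $c>0$, is a bijection with Lipschitz inverse. This applies to $e$. With $Q=P+\mu I$ and $q=Q^{-1/2}e(x)$, the model therefore has the explicit form
$$q_{t+1}=\Phi(q_t,u_t),\qquad y_t=\Gamma(q_t,u_t).$$

**Lemma 1.** *As functions of $q$, the map $\Gamma$ is $1$-Lipschitz and $\Phi$ is $\lambda$-Lipschitz, where $\lambda^2=1-\mu/\|Q\|$.*

*Proof.* By (2),
$$|\Delta f|_{P^{-1}}^2+|\Delta g|^2\le2\Delta x'\Delta e-|\Delta x|_Q^2\le|\Delta e|^2_{Q^{-1}}=|\Delta q|^2 .$$
Also $Q^{-1}\le\lambda^2P^{-1}$. ∎

Adding the same constant to $e$ and $f$ changes none of (1)–(4). In Sections III and IV we use this to arrange $e(0)=0$.

**Definition 2.** For $K\ge1$, let $\mathcal K_K$ be the set of pairs $(\Phi,\Gamma)$, affine in $u$, such that for every $u\in U$ their Lipschitz constants in $q$ are at most $1-1/K$ and $1$ respectively, and $|\Phi(0,u)|,|\Gamma(0,u)|\le K$.

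Every ball $\mathcal B_\rho$ with $\rho\ge K^2$ is invariant for such a system. Each model in $\mathcal M_\mu$ lies in some $\mathcal K_K$, but no single $K$ serves for all of them.

## III. Regularization by the Lagrangian Bound

**Assumption 1.** The record is part of a stationary ergodic process $(\tilde u_t,\tilde x_t,\tilde y_t)_{t\in\mathbb Z}$ with finite second moments.

For $\ell\ge1$, write $\zeta_t=(\tilde x_t,\tilde u_t,\dots,\tilde u_{t+\ell-1})$.

**Assumption 2.** For some choice of origin in the state space and some $s>0$:

(a) The event $\{|\tilde x_0|\le s,\ |\tilde x_1|\le s/2\}$ has positive probability, and conditionally on it $\tilde u_0$ is not confined to an affine hyperplane.

(b) There are $\ell\ge1$, $\alpha>0$ and a probability measure $\nu$ on $\mathcal B_s\times U^\ell$ such that
$$\Pr\{\zeta_0\in A,\ \tilde x_\ell\in C\}\ge\alpha\,\nu(A)$$
for every Borel set $A$ and every ball $C\subset\mathcal B_{4s}$ of radius $s/2$.

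**Remark 1.** Suppose $\tilde u_0$ has nonsingular covariance and, for some $\ell$, the conditional law of $\tilde x_\ell$ given $\zeta_0$ almost surely has full support. Then Assumption 2 holds for large $s$. For (b), note that every admissible $C$ contains one of finitely many fixed smaller balls. Their conditional probabilities are bounded below on a set of $\zeta_0$ of positive probability.

The support condition holds if the states are measured in independent nondegenerate Gaussian white noise. It also holds if $\tilde x_t$ is a history of $\ell$ outputs measured in such noise. Since (5) is valid for any surrogate states, it can always be enforced by adding noise to $\tilde x$. We never assume that the data come from a model in the class.

We extract information from (3) by inserting sequences that follow the model for a few steps, jump to an arbitrary point, and return to the data. Let $W_{j,t}$ be the value of $e(x_{t+j})$ when (1) is simulated from $x_t=\tilde x_t$, and define
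$$\phi_{j,t}=|g(\tilde x_t,\tilde u_t)-\tilde y_t|^2+2\sup_\xi\,(\tilde x_{t+j}-\xi)'\big(e(\xi)-W_{j,t}\big).$$
Both terms are nonnegative.

**Lemma 2.** *For $j\ge1$ and $t<T-j$ we have $\phi_{j,t}\le\hat J_L$. Moreover, $\sum_{t<T-j}\phi_{j,t}\le(j+1)\hat J_L$.*

*Proof.* Fix a residue class modulo $j+1$. For each $t<T-j$ in it, set $x_t=\tilde x_t$, generate $x_{t+1},\dots,x_{t+j-1}$ by (1), and set $x_{t+j}=\xi_t$. At all other times set $x=\tilde x$.

A multiplier term in (3) vanishes if the new state equals the surrogate state or satisfies (1). Only the terms
$$2(\tilde x_{t+j}-\xi_t)'(e(\xi_t)-W_{j,t})$$
remain. Discard the unwanted output terms and maximize over the $\xi_t$. Thus the sum of $\phi_{j,t}$ over each residue class is at most $\hat J_L$. ∎

We measure the size of a model by $M(\theta)=\max_{\mathcal B_s}|e|$. Applying (2) to the pair $x,0$ gives, for $x\in\mathcal B_s$,
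$$\|Q\|\le 2M/s,\qquad|f(x,u)-f(0,u)|\le2M,\qquad|g(x,u)-g(0,u)|^2\le2sM.\tag{6}$$
Taking $\xi=\tilde x_{t+j}+\frac s2W_{j,t}/|W_{j,t}|$ in the definition of $\phi_{j,t}$ gives
$$|\tilde x_{t+j}|\le s/2\quad\Longrightarrow\quad|W_{j,t}|\le M+\phi_{j,t}/s.\tag{7}$$

**Lemma 3.** *Under Assumptions 1 and 2(a), for all $\mu,r,M_0>0$ there is a constant $K$ with the following property. Almost surely, for all large $T$, every $\theta\in\mathcal M_\mu$ with $\hat J_L\le rT$ and $M\le M_0$ has $(\Phi,\Gamma)\in\mathcal K_K$.*

*Proof.* Choose $m+1$ affinely independent points in the support of the conditional law in Assumption 2(a), and small neighbourhoods $U_0,\dots,U_m$ of them. There are $c,\omega>0$ with two properties:

- An affine function bounded by $1$ at one point of each $U_i$ is bounded by $c$ on $U$.
- Each event $\{|\tilde x_t|\le s,\ |\tilde x_{t+1}|\le s/2,\ |\tilde y_t|\le c,\ \tilde u_t\in U_i\}$ has probability greater than $\omega$.

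By the ergodic theorem, for large $T$ each event occurs at least $\omega T$ times with $t<T-1$. By Lemma 2, one of these times has $\phi_{1,t}\le2r/\omega$. At that time $|g(\tilde x_t,\tilde u_t)|\le c+\sqrt{2r/\omega}$, and (7) bounds $f(\tilde x_t,\tilde u_t)=W_{1,t}$.

By (6), the affine functions $f(0,\cdot)$ and $g(0,\cdot)$ are then bounded at a point of each $U_i$, and so on $U$, by constants independent of $\theta$ and $T$. Lemma 1 and $\mu I\le Q\le(2M_0/s)I$ complete the proof. ∎

The next theorem removes the hypothesis on $M$. Consider the linear model
$$\theta_0:\quad e=\mu x,\quad f=0,\quad g=0,\quad P=\mu I .$$
It belongs to $\mathcal A_\mu$, and by (4),
$$\hat J_{V,\mu}(\theta_0)/T\to r_0:=\mathbb E|\tilde y_0|^2+\mu\,\mathbb E|\tilde x_0|^2 .$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix $\mu>0$ and $r>r_0$. There is a constant $K$ such that, almost surely, for all large $T$, every $\theta\in\mathcal M_\mu$ with $\hat J_L(\theta)\le rT$ satisfies $(\Phi,\Gamma)\in\mathcal K_K$ and*
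$$\frac{\mu}{1-\lambda^2}=\|P+\mu I\|\le2\mu+\frac{10(\ell+1)\,r}{\alpha s^2}.\tag{8}$$

*Proof.* Put
$$M_0=\mu s+\frac{5(\ell+1)r}{\alpha s}.$$
By (6) and Lemma 3, it suffices to show that $\hat J_L\le rT$ implies $M\le M_0$.

For large $T$ we have $\hat J_L(\theta_0)\le rT$, and $M(\theta_0)=\mu s<M_0$. Suppose some model has $\hat J_L\le rT$ and $M>M_0$. By convexity, the segment joining it to $\theta_0$ contains a model with
$$\hat J_L\le rT,\qquad M=M_0.\tag{9}$$
We show that for large $T$ no model satisfies (9).

Write $W_{\ell,t}=W(\zeta_t)$. For models satisfying (9), the maps $W$ have a common modulus of continuity on $\mathcal B_s\times U^\ell$. Indeed, (2) gives $|\Delta f|^2\le4\|P\|M_0|\Delta x|$ on $\mathcal B_s$, which controls the dependence of the first step on $\tilde x_t$. By Lemma 3, the later steps apply maps from a fixed $\mathcal K_K$ on a fixed invariant ball. Every step is affine in $u$ and uniformly bounded on $U$, which has nonempty interior, so it is uniformly Lipschitz in $u$.

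We can therefore partition $\mathcal B_s\times U^\ell$ into finitely many Borel cells $A$, independent of $\theta$ and $T$, such that each $W(A)$ has diameter at most $M_0/20$. Cover the sphere $|x|=3s$ by finitely many balls $C$ of radius $s/2$ centred on it. By Assumption 2(b) and the ergodic theorem, for large $T$ each event
$$\{\zeta_t\in A,\ \tilde x_{t+\ell}\in C\}$$
occurs at least $\alpha\nu(A)T/2$ times with $t<T-\ell$.

Fix a model satisfying (9), a cell $A$, and $w\in W(A)$. Since $e(0)=0$ and $M=M_0$, some $\xi\in\mathcal B_s$ has $|e(\xi)-w|\ge M_0/2$. Let $a$ be the unit vector along $e(\xi)-w$, and choose a ball $C$ containing $3sa$. Every $x\in C$ satisfies $a'(x-\xi)\ge s$ and $|x-\xi|\le5s$. Hence, whenever $\zeta_t\in A$ and $\tilde x_{t+\ell}\in C$,
$$\phi_{\ell,t}\ge2\Big(s\,\frac{M_0}2-5s\,\frac{M_0}{20}\Big)=\frac{sM_0}2 .$$
Summing over the cells and using Lemma 2 gives
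$$(\ell+1)rT\ge\frac{\alpha sM_0T}4>\frac54(\ell+1)rT,$$
a contradiction. ∎

**Remark 2.** Inequality (8) quantifies the bias toward stable models reported in [1]. The certified time constant $1/(1-\lambda^2)$ grows at most linearly with $r/(\alpha s^2)$, the ratio of the permitted bound per sample to a measure of the unpredictable variance of the surrogate state.

## IV. Generalization to New Data

A system in $\mathcal K_K$ driven by $(\tilde u_t)_{t\in\mathbb Z}$ has a unique bounded solution $\bar q_t$. It satisfies $|\bar q_t|\le K^2$, and its output satisfies $|\bar y_t|\le K+K^2$. Define the *validation error*
$$R(\theta)=\mathbb E|\bar y_0-\tilde y_0|^2 .$$
By contraction and ergodicity, this is the long-run simulation error per sample on a fresh record of the same process, from any initial state.

The following notion is needed for the algorithm of Section V.

**Definition 3.** A model $\theta^*\in\mathcal M_\mu$ *matches* $\theta$ if it has the same $P$, and the same values of $e,f,g$, for all $u$, at the surrogate states and at the simulated states $x_0,\dots,x_{T-1}$.

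Every model matches itself, and matching models have the same training simulation. We can now state the main result.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and fix $\mu,r>0$. There is a random sequence $\varepsilon_T\to0$ such that, almost surely, for all large $T$,*
$$R(\theta)\le\frac{J_{se}(\theta)}T+\varepsilon_T\tag{10}$$
*simultaneously for every $\theta\in\mathcal M_\mu$ with $\hat J_L(\theta)\le rT$, and for every model matching one of these.*

*If, in addition, the process is geometrically $\beta$-mixing and $\mathbb E\exp(c|\tilde y_0|)<\infty$ for some $c>0$, one can take*
$$\varepsilon_T=T^{-1/\max(n,2)}(\log T)^{O(1)}.$$

*Proof.* We may enlarge $r$ so that $r>r_0$. By Theorem 1 and its proof, $M(\theta)\le M_0$ and $(\Phi,\Gamma)\in\mathcal K_K$. Let $\tau\ge1$ be the first time with $|\tilde x_\tau|\le s/2$. It is almost surely finite.

For a matching model, subtract from $e$ and $f$ the same constant as for $\theta$. Its explicit form has the same Lipschitz bounds, and agrees with $(\Phi,\Gamma)$ at the point $Q^{-1/2}e(\tilde x_\tau)$, whose norm is at most $M_0/\sqrt\mu$. After increasing $K$ by $2M_0/\sqrt\mu$, all the models in question lie in $\mathcal K_K$.

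*The transient.* We have no direct bound on $e(\tilde x_0)$, since $\tilde x_0$ may lie outside $\mathcal B_s$. However, Lemma 2 and (7) with $(j,t)=(\tau,0)$ show that the training simulation satisfies $|e(x_\tau)|\le M_0+rT/s$. Hence $|q_\tau-\bar q_\tau|=O(T)$. For large $T$ it follows that $|y_t-\bar y_t|\le1/T$ when $t\ge t_0:=\tau+\lceil3K\log T\rceil$. Discarding the earlier terms of $J_{se}$ gives
$$J_{se}\ge\sum_{t_0\le t<T}\Big(|\bar y_t-\tilde y_t|^2-\frac2T|\bar y_t-\tilde y_t|\Big)\ge\sum_{t<T}|\bar y_t-\tilde y_t|^2-O(\log T).$$
The last step uses the bound on $\bar y$ and the ergodic theorem for $|\tilde y_t|^2$, so it is uniform in the model. It remains to bound
$$\sup_{\mathcal K_K}\Big|\frac1T\sum_{t<T}|\bar y_t-\tilde y_t|^2-\mathbb E|\bar y_0-\tilde y_0|^2\Big|.\tag{11}$$

*Convergence.* Give $\mathcal K_K$ the supremum distance on $\mathcal B_{K^2}\times U$. Systems at distance $\varepsilon$ have steady states within $K\varepsilon$, and outputs within $(K+1)\varepsilon$, for every input sequence.

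Each system is determined by $m+1$ uniformly bounded, uniformly Lipschitz maps on a ball in $\mathbb R^n$. By the Kolmogorov–Tikhomirov estimate [19, Theorem 2.7.1], $\mathcal K_K$ has an $\varepsilon$-net of logarithmic cardinality $O(\varepsilon^{-n})$. Apply the ergodic theorem to each member of the net and let $\varepsilon\to0$ along a sequence. Then (11) tends to zero almost surely.

*Rate.* Let $L=\lceil C\log T\rceil$ with $C$ large. Replace $\bar y_t$ by the output of a simulation started at $q_{t-L}=0$, and replace $\tilde y_t$ by zero when $|\tilde y_t|>L$. By contraction, the moment condition and the Borel–Cantelli lemma, this changes (11) by $O(1/T)$ almost surely. The loss at time $t$ now depends only on the data in $[t-L,t]$. It is bounded by $O(L^2)$ and is $O(L)$-Lipschitz in the system.

Split the times into $2L$ progressions of step $2L$, each of length $N\asymp T/L$. By the blocking lemma [20], the windows in one progression have a joint law within total variation distance $N\beta(L)$ of independent windows.

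For $N$ independent samples and a class bounded by $1$, with entropy $O(\varepsilon^{-n})$ in the supremum norm, Dudley's chaining bound [19] on the expected uniform deviation is
$$O\Big(\inf_{\delta>0}\Big\{\delta+N^{-1/2}\int_\delta^1\varepsilon^{-n/2}\,d\varepsilon\Big\}\Big)=O\big(N^{-1/\max(n,2)}\log N\big).$$
By the bounded-differences inequality, the deviation exceeds its mean by at most $O(\sqrt{\log T/N})$, except with probability $T^{-3}$. Rescale by $O(L^2)$ and take a union bound over the progressions. The failure probabilities $2L(T^{-3}+T\beta(L))$ are summable, and the rate follows. ∎

**Remark 3.** Take any subsets of $\mathcal M_\mu$ containing $\theta_0$, of any size and chosen after seeing the data. By (5), minimizers of $\hat J_L$ or $\hat J_V$ over them eventually satisfy $\hat J_L\le(r_0+1)T$. So (10) applies to them without any structure selection.

## V. Convex Identification without Basis Functions

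Theorem 2 suggests minimizing the RIE over all state nonlinearities. We now do so for additive models. Put $\mathcal A_0=\bigcup_{\mu>0}\mathcal A_\mu$, and for $z=(x,p,v,w)$ define
$$S_\mu(z)=2x'p-|x|^2_{P+\mu I}-|v|^2_{P^{-1}}-|w|^2 .$$
The *graph* of an additive model is $Z=\{(x,e(x),f_0(x),g_0(x)):x\in\mathbb R^n\}$. Constraint (2) says that $S_\mu\ge0$ on differences of points of $Z$. With $p_t=e(\tilde x_t)$, equation (4) becomes
$$\mathcal E_\mu(t)=\sup_{z\in Z}\,-S_\mu(z-z_t),\qquad z_t=(\tilde x_t,\ p_t,\ p_{t+1}-B\tilde u_t,\ \tilde y_t-D\tilde u_t).\tag{12}$$
We treat the $p_t$ as variables and eliminate $Z$.

**Problem 1.** Fix $\mu\ge0$ and an integer $k\ge2$. The variables are $P>0$, $B$, $D$, vectors $p_t,v_t,w_t$ for $t\le T$, and scalars $\sigma_t$ for $t<T$. Form a list of $2T+1$ points $z_i$ with slacks $\sigma_i$. It consists of the points $z_t$ of (12), with slack $\sigma_t$, and the points $\hat z_t=(\tilde x_t,p_t,v_t,w_t)$, with slack $0$.

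Minimize $\sum_t\sigma_t$ subject to $p_t=p_{t'}$ whenever $\tilde x_t=\tilde x_{t'}$, and
$$\psi(\pi):=\sum_i\pi_i\sigma_i+\frac12\sum_{i,j}\pi_i\pi_jS_\mu(z_i-z_j)\ge0\tag{13}$$
for every probability vector $\pi$ with $k\pi$ integral. Denote the infimum by $V_k(\mu)$.

The $x$-components of the points are data, so each $S_\mu(z_i-z_j)$ is concave in the variables. Introducing a lower bound for each one turns Problem 1 into a semidefinite program. It has $O(T^2)$ matrix inequalities of order $n+n_y+1$, and at most $(2T+1)^k$ scalar inequalities.

**Lemma 4.** *Let finitely many triples $(a_i,b_i,\sigma_i)$ satisfy*
$$\psi(\pi)=\sum_i\pi_i\sigma_i+\frac12\sum_{i,j}\pi_i\pi_j\big(|a_i-a_j|^2-|b_i-b_j|^2\big)\ge0$$
*for all probability vectors $\pi$. Then there is a $1$-Lipschitz map $\Lambda$ with*
$$|\Lambda(a)-b_i|^2\le|a-a_i|^2+\sigma_i\quad\text{for all $a$ and $i$.}$$
*Write $\bar a=\sum\pi_ia_i$ and $\bar b=\sum\pi_ib_i$. If all $\sigma_i=0$, one such map is $\Lambda(a)=\bar b$, where $\pi$ minimizes the convex quadratic $\psi(\pi)+2|a-\bar a|^2$.*

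*Proof.* Given $a$, let $\pi$ minimize the convex quadratic
$$\psi(\pi)+|a-\bar a|^2=\sum_i\pi_i\big(\sigma_i+|a-a_i|^2-|b_i|^2\big)+|\bar b|^2 .\tag{14}$$
Put $b=\bar b$ and $h_i=\sigma_i+|a-a_i|^2-|b-b_i|^2$. The partial derivatives of the right side of (14) are $h_i+|b|^2$. Optimality on the simplex gives
$$h_i\ge\sum_j\pi_jh_j=\psi(\pi)+|a-\bar a|^2\ge0 .$$

Append $(a,b,0)$ to the list. For any probability vector $\pi$ on the old list and any $\rho\in[0,1]$, the new $\psi$ at the weights $((1-\rho)\pi,\rho)$ equals
$$(1-\rho)^2\psi(\pi)+\rho(1-\rho)\sum_i\pi_ih_i\ge0 .$$
So the hypothesis is preserved. Repeat along a dense sequence of points $a$. The appended pairs define a $1$-Lipschitz map, which extends by continuity to the required $\Lambda$.

For the last statement, the objective is an affine function of $\pi$ whose linear part is independent of $a$, plus $|\bar a|^2+|\bar b|^2-4a'\bar a$. Hence $(\bar a,\bar b)$ is unique. Adding the optimality conditions at two values of $a$ gives
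$$|\Delta\bar b|^2\le2\Delta a'\Delta\bar a-|\Delta\bar a|^2\le|\Delta a|^2 .$$
At $a=a_i$, the $i$th vertex attains the least possible value $0$, so $\Lambda(a_i)=b_i$. ∎

**Theorem 3.** *The following hold for every record and every $k\ge2$.*

*(a) For every $\mu\ge0$,*
$$V_k(\mu)\le\inf_{\theta\in\mathcal A_\mu}\hat J_{V,\mu}(\theta)\le\frac k{k-1}V_k(\mu).$$

*(b) Let $\mu>\mu_1>0$. For any feasible point of Problem 1 with cost $V$, there is $\theta\in\mathcal A_{\mu_1}$, with Lipschitz $e,f,g$, such that $\hat J_{V,\mu_1}(\theta)\le\frac k{k-1}V$.*

*(c) A model in $\mathcal A_{\mu_1}$ matching such a $\theta$ is obtained by solving $T$ convex quadratic programs in $O(T)$ variables. Each step of its simulation requires one more such program.*

The case $\mu=0$ of (a) concerns the RIE exactly as defined in [1]. Its lower bound applies to every choice of basis for an additive model.

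*Proof.* For the lower bound in (a), take a model with finite cost. Let $\hat z_t$ be its graph point over $\tilde x_t$, and let $\sigma_t=\mathcal E_\mu(t)$. By (2) and (12), $\sigma_i+S_\mu(z-z_i)\ge0$ for all $z\in Z$ and all $i$. Averaging with weights $\pi$ gives
$$\psi(\pi)+S_\mu(z-\bar z)\ge0,\qquad\bar z=\sum_i\pi_iz_i .$$
Since $e$ is onto, we can choose $z\in Z$ with the same $p$-component as $\bar z$. Then $S_\mu(z-\bar z)\le0$, and (13) follows.

For (b), fix any probability vector $\pi$. Apply (13) to the empirical distribution of $k$ independent draws from $\pi$, and take expectations. The terms with $i=j$ vanish, so
$$\sum_i\pi_i\sigma_i+\frac{k-1}{2k}\sum_{i,j}\pi_i\pi_jS_\mu(z_i-z_j)\ge0 .$$
Thus (13) holds for *all* $\pi$ once the slacks are multiplied by $k/(k-1)$.

Let $Q=P+\mu_1I$. Choose $\delta>0$ with $\delta I<Q^{-1}$ and
$$\delta|p_t-p_{t'}|^2\le(\mu-\mu_1)|\tilde x_t-\tilde x_{t'}|^2\quad\text{for all }t,t'.$$
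The form $\tilde S=S_{\mu_1}-\delta|p|^2$ is at least $S_\mu$ on every difference $z_i-z_j$, so (13) also holds for $\tilde S$. Moreover $\tilde S=|a|^2-|b|^2$ in the linear coordinates
$$a=(Q^{-1}-\delta I)^{1/2}p,\qquad b=\big(Q^{1/2}x-Q^{-1/2}p,\ P^{-1/2}v,\ w\big).$$

Apply Lemma 4. In the original coordinates, the graph of $\Lambda$ is a set
$$Z=\{(x(p),p,v(p),w(p)):p\in\mathbb R^n\}$$
with Lipschitz components, and $\tilde S\ge0$ on its differences. In particular $2\Delta x'\Delta p\ge\delta|\Delta p|^2$, so $x(\cdot)$ has a Lipschitz inverse $e$.

Put $f_0=v\circ e$ and $g_0=w\circ e$. Since $S_{\mu_1}\ge\tilde S$, this model lies in $\mathcal A_{\mu_1}$. The points $\hat z_t$ have zero slack, so they lie in $Z$ and $e(\tilde x_t)=p_t$. Now (12) and Lemma 4 give $\mathcal E_{\mu_1}(t)\le\frac k{k-1}\sigma_t$, which proves (b).

For (c), a simulation step evaluates $\Lambda$ at the current $p$ and sets $p^+=v+B\tilde u_t$. Take the first $T$ points of the sequence in Lemma 4 to be those requested by the training simulation. Each costs one program (14). Then interpolate these $T$ points and the $\hat z_t$ by the explicit formula of Lemma 4. The construction in (b) turns this map into a model in $\mathcal A_{\mu_1}$, and it matches $\theta$.

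Finally, applying (b) with $\mu_2>\mu_1>\mu$ shows that the infimum in (a) is at most $\frac k{k-1}V_k(\mu_2)$ for every $\mu_2>\mu$. The function $V_k$ is nonnegative, and it is finite on $[0,\infty)$ by the lower bound applied to linear models. It is convex because $\mu$ enters (13) linearly. Hence $\limsup_{\mu_2\downarrow\mu}V_k(\mu_2)\le V_k(\mu)$, which completes (a). ∎

**Corollary 1.** *Let Assumptions 1 and 2 hold, and fix $\mu>0$ and $k\ge2$. Solve Problem 1 to within $1$ of its infimum, and let $\hat\theta_T$ be the model of Theorem 3(c) with $\mu_1=\mu/2$. Then, almost surely,*
$$\limsup_{T\to\infty}R(\hat\theta_T)\le\frac k{k-1}\,\inf_{\theta\in\mathcal A_\mu}\mathbb E\,\mathcal E_\mu(0).$$

*Proof.* Apply Theorem 3(a) and the ergodic theorem to each member of a minimizing sequence. This shows that $\limsup V_k(\mu)/T$ is at most the infimum, which is at most $r_0$. Now use (5), Theorem 3(b), and Theorem 2 with margin $\mu/2$. ∎

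## VI. Polynomial Models and Linearized Bounds

The computations in [1], [4] use cheaper bounds $\hat J_L^{\rm lin}$ and $\hat J_V^{\rm lin}$, the latter being the local RIE. They are obtained from (3) and (4) by replacing $e,f,g$ at each time $t$ with their first-order expansions about $\tilde x_t$. In [1] they are shown to bound a *linearized* simulation error. For polynomial models they also bound the true one, however far the simulation strays from the data.

Let $E,F,G$ be the Jacobians of $e,f,g$ in $x$. For smooth models, (2) is equivalent to the contraction condition of [1],
$$F'P^{-1}F+G'G+P+\mu I\le E+E'.\tag{15}$$
One direction follows by differentiation, and the other by Jensen's inequality along a segment.

**Theorem 4.** *Let $e,f,g$ be polynomials of degree at most $d$ in $x$, satisfying (15) for all $x\in\mathbb R^n$ and $u\in U$. Put $N=\lceil d/2\rceil$. For every record,*
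$$J_{se}\le\hat J_L\le N^2\hat J_L^{\rm lin}\le N^2\hat J_V^{\rm lin},\qquad\hat J_V\le N^2\hat J_V^{\rm lin}.$$
*The constant $N^2$ cannot be reduced, even in $J_{se}\le N^2\hat J_V^{\rm lin}$ with $n=1$.*

*Proof.* Define the equation errors $\epsilon_t=e(\tilde x_{t+1})-f(\tilde x_t,\tilde u_t)$ and $\eta_t=\tilde y_t-g(\tilde x_t,\tilde u_t)$. With the Jacobians evaluated at $(x,\tilde u_t)$, put
$$H_t(x;\delta,a,b)=2\delta'E\delta-|\delta|_P^2+|a|_P^2-2a'F\delta+|b|^2-2b'G\delta .$$
Minimizing over $a,b$ and using (15) shows that $H_t\ge0$.

Now use $|c|^2_{P^{-1}}=\sup_a\{2a'c-|a|_P^2\}$, the analogous formula for $|c|^2$, and the fundamental theorem of calculus. They give
$$\hat J_V=\sup_{\delta,a,b}\sum_{t<T}\Big\{-2a_t'\epsilon_t-2b_t'\eta_t-\int_0^1H_t(\tilde x_t+\rho\delta_t;\delta_t,a_t,b_t)\,d\rho\Big\}.\tag{16}$$
The same supremum over the subspace $a_t=\delta_{t+1}$, $\delta_0=\delta_T=0$ equals $\hat J_L$, because the terms in $P$ cancel. The linearized bounds replace each integral by its integrand at $\rho=0$. In particular $\hat J_L^{\rm lin}\le\hat J_V^{\rm lin}$.

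Each integrand is a polynomial in $\rho$, of degree at most $d-1$ and nonnegative on $\mathbb R$. It is therefore a sum of squares of polynomials $h$ of degree less than $N$. The orthonormal Legendre polynomials on $[0,1]$ satisfy $L_j(0)^2=2j+1$, so by the Cauchy–Schwarz inequality
$$h(0)^2\le\sum_{j<N}(2j+1)\int_0^1h^2=N^2\int_0^1h^2 .\tag{17}$$
Each integral in (16) is thus at least $N^{-2}$ times its integrand at $\rho=0$. Insert this estimate and rescale $(\delta,a,b)$ by $N^2$. Both upper bounds follow.

For sharpness, choose $h$ attaining equality in (17), with $\int_0^1h^2=1$. For $c,\gamma>0$, define $e_0$ by $2\,de_0/dx=\mu+c^2(1+h^2)$ and $e_0(1)=0$. The scalar model
$$e=\gamma x+e_0(x),\qquad f=\gamma x,\qquad g=cx,\qquad P=\gamma$$
has degree at most $2N-1\le d$ and satisfies (15). On the zero record its state converges to $1$, so $J_{se}/T\to c^2$. Direct maximization gives
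$$\frac{\hat J_V^{\rm lin}}T=\Big(c^2+\frac\mu2\Big)^2\Big(\frac1\gamma+\frac1{\mu+c^2N^2}\Big).$$
Letting $T$, $\gamma$ and $c$ tend to infinity in that order gives the ratio $N^2$. ∎

The factor is $4$ for cubic models and $9$ for quintic ones, independently of the order, the record length and the size of the errors. Since $\theta_0$ is linear, it also follows that Theorem 2 applies to minimizers of the linearized bounds at any fixed degree, over any subclass of $\mathcal M_\mu$ containing $\theta_0$.

## VII. Examples and Discussion

### A. Simulation Error Does Not Regularize

Take any record and any $c\ne\tilde x_0$. The model $e=\gamma x$, $f=\gamma(x+c)/2$, $P=\gamma I$ visits distinct states $x_t$ converging to $c$. Choose a Lipschitz $g$ with $g(x_t)=\tilde y_t$ for $t<T$, and with $g(c)$ arbitrary. Constraint (2) holds once $3\gamma/4\ge\mu+\operatorname{Lip}(g)^2$.

This model has $J_{se}=0$ and arbitrarily large $R$. So Theorem 2 fails if the hypothesis $\hat J_L\le rT$ is replaced by $J_{se}\le rT$. The guarantee depends on the conservatism of the relaxation.

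### B. The Restrictions Cannot Simply Be Removed

Let $\tilde u_t$ be independent and uniform on $[-1,1]$. Let $x_{t+1}=Ax_t+bu_t$ be the shift register of length $n$, written as $e=Px$, $f=P(Ax+bu)$. Any Lipschitz output map is admissible, by choosing $P$ with
$$P-A'PA\ge(\mu+\operatorname{Lip}(g)^2)I .$$
If $\tilde x$ is the exact state of this register, then $g$ can interpolate any output record and be large elsewhere. This gives $\hat J_V=0$ with $R$ arbitrarily large, so Assumption 2(b) cannot be omitted.

Similarly, if $f$ and $g$ could depend arbitrarily on $u$, they could interpolate any record with distinct inputs.

### C. The Exponent Is Optimal for $n\ge2$

Keep the same input and register, and fix $P$ with $P-A'PA\ge(1+\mu)I$. Let the $\tilde y_t$ be fair signs and the $\tilde x_t$ standard Gaussian, with everything independent. All assumptions of Theorem 2 hold.

For every $1$-Lipschitz $g$ with $|g|\le1$, formula (4) gives $\mathcal E_0(t)\le C(1+|\tilde x_t|^2+|\tilde x_{t+1}|^2)$. Hence, for some fixed $r$, all these models eventually have $\hat J_L\le rT$. They also have $R\ge1$.

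Put $h=\frac12(8T)^{-1/n}$. Call a time $t\ge n$ isolated if no other simulated state is within $2h$ of $x_t$. Conditioning successively on earlier inputs shows that $\Pr\{|x_t-x_{t'}|\le2h\}\le(2h)^n$ for $t'\ne t$. By Markov's inequality, for $T\ge4n$ at least $T/2$ times are isolated with probability at least $1/2$.

On that event, take
$$g(x)=\sum_{t\text{ isolated}}\tilde y_t\,\max\{h-|x-x_t|,\,0\}.$$
This map is $1$-Lipschitz and gives $J_{se}/T\le1-h/2$. The uniform gap in (10) is therefore at least of order $T^{-1/n}$.

### D. Scope

These results control overfitting, but they do not remove bias. Corollary 1 compares the validation error with the best expected RIE, which may exceed the best achievable simulation error. Validation means a new record of the same process. The constants in Theorems 1 and 2 depend on $\mu$ and on the law of the data.

Theorem 3 is restricted to additive inputs, and its $O(T^2)$ matrix inequalities are costly for long records. We have not tested it numerically. For the linearized bounds, the factor in Theorem 4 grows with the degree, so we obtain no guarantee for them that is uniform over all degrees.
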